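\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{The Sampling Threshold of Inductive Convolution\\ Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inductive Convolution Nuclear Norm Minimization (ICNNM) completes an order-$n$ tensor with $m$ entries by penalizing its responses to $k$ pre-learned orthonormal filters. Li et al.\ proved that recovery is exact when fewer than $k/((1+\alpha^2)\mu r)$ entries are missing, where $r$ is the relative convolution rank and $\alpha,\mu\ge1$ measure correlation and coherence. We first remove $\alpha$ and $\mu$: it suffices that every kernel window misses fewer than $k/(2r)$ entries, and this constant is optimal. We then determine how the tolerable number of arbitrarily placed missing entries grows with the tensor. For fixed $n$ and $r$, and kernel sides larger than $r$, we give upper and lower bounds whose exponents match for every tensor shape. For signals, images and videos with the same size-to-kernel ratio in each mode, the number is $k(m/k)^{1/(2d+1)+o(1)}$. Here $d$ is defined by a lattice point count and is asymptotic to $(n!\,r)^{1/n}/n$ for large $r$. Both guarantees extend to noisy observations.
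\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{mages}, videos and time series often arrive incomplete, and the gaps are seldom scattered at random. A frame is lost, a region is occluded, or the future has yet to be observed. Liu and Zhang~\cite{LZ} gathered these situations under the name \emph{tensor completion with arbitrary sampling} (TCAS).

\begin{definition}[TCAS]
A tensor $L_0\in\R^{m_1\times\cdots\times m_n}$ is revealed on an index set $\Omega$, for which no pattern or distribution is assumed. The task is to determine all its other entries.
\end{definition}

Their method, Convolution Nuclear Norm Minimization (CNNM), minimizes the nuclear norm of the convolution matrix $\mathcal{A}_k(L)$ for a kernel of size $k_1\times\cdots\times k_n$. Li, Li, Du, Yu and Liu~\cite{ICNNM} replaced the right singular vectors of this matrix by a fixed orthogonal matrix $K$, whose columns $\kappa_1,\dots,\kappa_k$ are filters learned in advance. The resulting program, ICNNM, is
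\begin{equation}\label{eq:icnnm}
\min_L\ f(L):=\|\mathcal{A}_k(L)K\|_{2,1}=\sum_{i=1}^k\|L\star\kappa_i\|_F
\quad\text{s.t.}\quad \mathcal{P}_\Omega(L)=\mathcal{P}_\Omega(L_0).
\end{equation}
Write $m=\prod_j m_j$, $k=\prod_j k_j$ and $\rho_0=|\Omega|/m$. The main theorem of~\cite{ICNNM} states that $L_0$ is the unique minimizer if
\begin{equation}\label{eq:old}
\rho_0>1-\frac{k}{(1+\alpha^2)\,\mu\, r\, m}.
\end{equation}
Here $r$ counts the filters that do not annihilate $L_0$. The spectral correlation coefficient $\alpha\in[1,\sqrt r]$ and the coherence $\mu\in[1,k/r]$ depend on $K$ and $L_0$.

Condition~\eqref{eq:old} raises two questions. One is whether $\alpha$ and $\mu$ are needed. The other is whether a larger tensor can afford more missing entries, since \eqref{eq:old} never permits $k/(2r)$ of them, however large $m$ is. Our contributions are as follows.
\begin{itemize}
\item Neither $\alpha$ nor $\mu$ is needed. The condition $\rho_0>1-k/(2rm)$ suffices for every $K$ and every kernel size, and its constant is optimal. Under noise, the error bound of order $\sqrt{k}\,\epsilon$ in~\cite{ICNNM} improves to $14\epsilon$ (Theorems~\ref{thm:noiseless} and~\ref{thm:noisy}).
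\item When the kernel sides exceed $r$, the factor $k/m$ in \eqref{eq:old} can be replaced by a polynomially larger one, uniformly over $K$, $L_0$ and $\Omega$. We find the exact exponents for every order and shape, and show that ICNNM can fail beyond them (Theorems~\ref{thm:main} and~\ref{thm:converse}). This is our main result.
\end{itemize}

To our knowledge, the theorems of~\cite{ICNNM} are the only earlier guarantees for ICNNM. The guarantee for CNNM in~\cite{LZ} also has the factor $k/m$, together with a coherence parameter. Gillard and Usevich~\cite{GU} studied how far the Hankel nuclear norm can forecast a univariate series. Zhou et al.~\cite{RCNNM} recently analyzed a reflective variant of CNNM, under random sampling.

Our first result adapts the uncertainty argument and the comb example of Donoho and Stark~\cite{DS}, with a local density condition in the spirit of Donoho and Logan~\cite{DL}. The main result rests on counting the frequencies that $r$ filters can almost capture. This is related to the conditioning of Fourier matrices with clustered nodes~\cite{BDGY,DB}, but here no cluster geometry is prescribed. We bound the count by passing to leading monomials, as de Fernex, Ein and Musta\c{t}\u{a}~\cite{dFEM} did for log canonical thresholds. The semicontinuity theorem of Demailly and Koll\'ar~\cite{DK} makes the bound uniform in $K$.

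\section{Notations and Preliminaries}
\subsection{Summary of Main Notations}
Tensors are real functions on $\mathbb{G}=\prod_j\mathbb{Z}/m_j\mathbb{Z}$. Filters are functions on the window $\W=\prod_j\{0,\dots,k_j-1\}$, where $k_j\le m_j$. Convolution is circular:
\[
(L\star\kappa)(x)=\sum_{b\in\W}L(x-b)\kappa(b).
\]
From now on $\|\cdot\|$ is the Frobenius norm, and complex inner products are linear in the first argument. The projection $\mathcal{P}_\Omega$ sets the entries outside $\Omega$ to zero. We put $[n]=\{1,\dots,n\}$, $\mathbb{N}=\{0,1,\dots\}$ and
\[
\nu_j=m_j/k_j,\qquad \nu_J=\prod_{j\in J}\nu_j\quad(J\subseteq[n]),\qquad \nu_\emptyset=1 .
\]
The letter $C$ denotes constants that may change from line to line. They never depend on $m_j$, $k_j$, $K$, $L_0$ or $\Omega$.

\subsection{Relative Convolution Rank}
As in the theorems of~\cite{ICNNM}, $K$ is any orthogonal matrix, so $\kappa_1,\dots,\kappa_k$ is any orthonormal basis of $\R^\W$. The \emph{relative convolution eigenvalues} are $\sigma_i=\|L_0\star\kappa_i\|$. A filter is \emph{active} if $\sigma_i\ne0$, and the \emph{relative convolution rank} $r_K(L_0)$ is the number of active filters. Each entry of a tensor occurs $k$ times in its convolution matrix, so
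\begin{equation}\label{eq:frame}
\sum_{i=1}^k\langle X\star\kappa_i,\,Y\star\kappa_i\rangle=k\langle X,Y\rangle .
\end{equation}
For noisy data $M$ with $\|\mathcal{P}_\Omega(M-L_0)\|\le\epsilon$, the program of~\cite{ICNNM} is
\begin{equation}\label{eq:noisy}
\min_L\ f(L)\quad\text{s.t.}\quad\|\mathcal{P}_\Omega(L-M)\|\le\epsilon .
\end{equation}
Minimizers exist because $f$ is a norm.

\subsection{Fourier Transform}
Let $\widehat{\mathbb{G}}=\prod_j(m_j^{-1}\mathbb{Z})/\mathbb{Z}$ be the frequency grid, and let $\hat L(\omega)=m^{-1/2}\sum_xL(x)e^{-2\pi\ii\,\omega\cdot x}$. For $\omega\in\R^n/\mathbb{Z}^n$, define the unit vector $e_\omega\in\C^\W$ by $e_\omega(b)=k^{-1/2}e^{2\pi\ii\,\omega\cdot b}$, and put $\hat\kappa(\omega)=\sqrt k\,\langle\kappa,e_\omega\rangle$. Then
\begin{equation}\label{eq:fourier}
\widehat{L\star\kappa}=\hat\kappa\,\hat L,\qquad \sum_{i=1}^k|\hat\kappa_i(\omega)|^2=k .
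\end{equation}

\subsection{Two Results from Geometry}
Besides textbook facts, we use two published theorems.

\smallskip\noindent\textbf{Yomdin--Gromov lemma} (\cite{Gromov}; see \cite[Theorem~1]{BN}). \emph{Let $X\subseteq(-1,1)^l$ be a nonempty set defined by finitely many strict polynomial inequalities, and let $a\ge1$ be an integer. Then $X$ is covered by the images of at most $C$ maps $\phi:(0,1)^l\to X$ of class $C^a$, whose partial derivatives of order at most $a$ are bounded by $C$. The constant depends only on $l$, $a$, and the number and degrees of the polynomials.}

\smallskip\noindent\textbf{Demailly--Koll\'ar theorem} (\cite[Main Theorem~0.2(3)]{DK}). \emph{Let $F_0$ be holomorphic on $\C^l$ and let $0<\sigma<\sigma'$. Suppose that $|F_0|^{-2\sigma'}$ is integrable on a neighborhood of a compact set $Q$. If holomorphic functions $F$ converge to $F_0$ locally uniformly, then $|F|^{-2\sigma}$ converges to $|F_0|^{-2\sigma}$ in $L^1(Q)$.}

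\section{Recovery Analysis}
\subsection{Recovery Conditions}
Two quantities govern our results. The first describes the sampling set.

\begin{definition}
The \emph{local missing count} of $\Omega$ is $s=\max_{x\in\mathbb{G}}|\{b\in\W: x-b\notin\Omega\}|$.
\end{definition}

Clearly $s\le(1-\rho_0)m$. This count is the largest number of missing entries in a row of the convolution matrix, and in that form it already occurs inside the proof of \eqref{eq:old}. The second quantity depends only on two integers.

\begin{definition}\label{def:d}
Let $l,r\ge1$. For a probability vector $w\in\R^l$, list the numbers $\langle w,u\rangle$, $u\in\{0,\dots,r\}^l$, in nondecreasing order with multiplicity. Let $d_w$ be the $(r+1)$th of them. The \emph{critical degree} and the \emph{critical exponent} are
\[
d(l,r)=\max_w d_w,\qquad \eta(l,r)=\frac{2d(l,r)}{2d(l,r)+1}.
\]
The \emph{critical missing rate} is
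\[
\Phi_r=\min_{\emptyset\ne J\subseteq[n]}\ \nu_J^{-\eta(|J|,r)} .
\]
\end{definition}

Uniform weights give $d(l,r)\ge1/l$. The first $r+1$ points on the axis of smallest weight give $d(l,r)\le r/l$. Hence
\begin{equation}\label{eq:phi}
(k/m)^{2r/(2r+1)}\le\Phi_r\le1 .
\end{equation}
By Howald's formula~\cite{Howald}, $1/d(l,r)$ is the least log canonical threshold of a monomial ideal of colength $r$ in $l$ variables. The proofs do not use this interpretation, but they use the following observation.

\begin{lemma}\label{lem:w}
Let $w$ attain $d=d(l,r)$, and let $T=\{u\in\mathbb{N}^l:\langle w,u\rangle<d\}$. Then $rw_j\ge d>0$ for all $j$, $0\in T\subseteq\{0,\dots,r-1\}^l$, and $|T|\le r$.
\end{lemma}
\begin{proof}
At most $r$ points of $\{0,\dots,r\}^l$ have value below $d$. If $rw_j<d$, the $j$th axis alone would supply $r+1$ such points. So $rw_j\ge d$, and the other claims follow.
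\end{proof}

\subsection{Main Results}
The first theorem holds for every kernel size.

\begin{theorem}[Noiseless]\label{thm:noiseless}
Let $r=r_K(L_0)\ge1$. If $2rs<k$, then $L_0$ is the unique minimizer of \eqref{eq:icnnm}. In particular, this holds when
\[
\rho_0>1-\frac{k}{2rm}.
\]
For all integers $r,s\ge1$ there is an instance with $2rs=k$ and $\rho_0=1-k/(2rm)$ in which $L_0$ is not the unique minimizer.
\end{theorem}

This enlarges the missing rate allowed by \eqref{eq:old} by the factor $(1+\alpha^2)\mu/2\ge1$. The noisy version also covers targets whose relative rank is only approximately low.

\begin{theorem}[Noisy]\label{thm:noisy}
Let $\I$ be any set of $r$ filter indices, and suppose that $\theta=2rs/k<1$. Every minimizer $\bar L$ of \eqref{eq:noisy} satisfies
\[
\|\bar L-L_0\|\le\Big(2+\frac{2\sqrt{2\theta}}{1-\theta}\Big)\epsilon+\frac{2\sqrt s}{(1-\theta)k}\sum_{i\notin\I}\sigma_i .
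\]
\end{theorem}

Theorem~2 of~\cite{ICNNM} assumes $(1-\rho_0)m<0.64k/((0.64+\alpha^2)\mu r)$ with $r=r_K(L_0)$, and its error bound exceeds $36\sqrt k\,\epsilon$. That assumption implies $\theta<32/41$, so Theorem~\ref{thm:noisy} bounds the same error by $14\epsilon$.

The instance in the last part of Theorem~\ref{thm:noiseless} has $m=k$. When the tensor is much larger than the kernel, many more entries may be missing.

\begin{theorem}[Large tensors]\label{thm:main}
For all $n,r\ge1$ and $\delta>0$ there is a constant $\gamma=\gamma(n,r,\delta)>0$ with the following property. Let $r<k_j\le m_j$ for all $j$, let $K$ be orthogonal, and let $r_K(L_0)\le r$. If
\[
\rho_0\ge1-q,\qquad\text{where } q=\gamma\,\Phi_r^{1+\delta},
\]
then $L_0$ is the unique minimizer of \eqref{eq:icnnm}. Moreover, every minimizer $\bar L$ of \eqref{eq:noisy} satisfies $\|\bar L-L_0\|\le(2+10/\sqrt{rq})\,\epsilon$.
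\end{theorem}

\begin{theorem}[Converse]\label{thm:converse}
For all $n,r\ge1$ there is a constant $A=A(n,r)$ with the following property. Whenever $r<k_j\le m_j$ for all $j$, there are an orthogonal $K$, a tensor $L_0$ with $r_K(L_0)=r$, and a set $\Omega$ with
\[
\rho_0\ge1-A\,\Phi_r,
\]
such that $L_0$ is not a minimizer of \eqref{eq:icnnm}.
\end{theorem}

Thus, for fixed $n$ and $r$, the largest missing rate that ICNNM always tolerates is $\Phi_r^{1+o(1)}$ as $m/k\to\infty$. By \eqref{eq:phi}, this exceeds the rate in \eqref{eq:old} by a positive power of $m/k$. The minimum over $J$ has a geometric meaning: the set $J$ corresponds to a hole that extends across the whole tensor in every mode outside $J$.

\section{Mathematical Proof}
\subsection{Proof to Theorems~\ref{thm:noiseless} and~\ref{thm:noisy}}
Let $\bar L$ minimize \eqref{eq:noisy}. Write $H=\bar L-L_0=Z+\Delta$ with $Z=\mathcal{P}_\Omega(H)$. Then $\|Z\|\le2\epsilon$, and $\Delta$ vanishes on $\Omega$. The sum defining $(\Delta\star\kappa_i)(x)$ has at most $s$ nonzero terms, so the Cauchy--Schwarz inequality gives
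\begin{equation}\label{eq:local}
\|\Delta\star\kappa_i\|^2\le s\sum_x\sum_b\Delta(x-b)^2\kappa_i(b)^2=s\|\Delta\|^2 .
\end{equation}
Put $\tau=\sum_{i\notin\I}\sigma_i$. Since $L_0$ is feasible, $f(L_0+H)\le f(L_0)$. The triangle inequality then yields $\sum_{i\notin\I}\|H\star\kappa_i\|\le\sum_{i\in\I}\|H\star\kappa_i\|+2\tau$. Applying \eqref{eq:local} to $\Delta$ and \eqref{eq:frame} to $Z$, we get
\[
f(H)\le2\sum_{i\in\I}\|H\star\kappa_i\|+2\tau\le2r\sqrt s\,\|\Delta\|+4\sqrt{rk}\,\epsilon+2\tau .
\]
On the other hand, \eqref{eq:frame} and \eqref{eq:local} give
\[
k\|\Delta\|^2=k\langle\Delta,H\rangle=\sum_i\langle\Delta\star\kappa_i,H\star\kappa_i\rangle\le\sqrt s\,\|\Delta\|\,f(H).
\]
Combining the two bounds, $(1-\theta)\|\Delta\|\le2\sqrt{2\theta}\,\epsilon+2\sqrt s\,\tau/k$. This proves Theorem~\ref{thm:noisy}. Taking $\epsilon=0$, with $\I$ the active set, proves the recovery claims of Theorem~\ref{thm:noiseless}.

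For the last claim, let $n=1$ and $m=k=2rs$. For $0\le a<r$ define
\[
\kappa_a^{\pm}(b)=\begin{cases}(2s)^{-1/2}(\pm1)^{(b-a)/r},& b\equiv a \pmod r,\\ 0,&\text{otherwise.}\end{cases}
\]
These filters form an orthonormal basis of the $2r$-periodic vectors. Complete them to a basis $K$. Let $L_0=\sqrt{2s}\,\kappa_0^+$ and $L_1=\sqrt{2s}\,\kappa_0^-$. Only the filters $\kappa_a^+$ are active for $L_0$, and only the filters $\kappa_a^-$ are active for $L_1$. All nonzero responses have norm $2s$, so $r_K(L_0)=r$ and $f(L_0)=f(L_1)$. The two tensors differ exactly at the $s$ indices congruent to $r$ modulo $2r$. Declare these indices missing.\hfill$\blacksquare$

\subsection{Proof to Theorem~\ref{thm:main}}
Let $\I$ be the active set, and let $\U\subseteq\C^\W$ be the span of the active filters. Define
\[
\psi(\omega)=\operatorname{dist}(e_\omega,\U),\qquad N(t)=|\{\omega\in\widehat{\mathbb{G}}:\psi(\omega)\le t\}| .
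\]
We first show that recovery follows from a bound on $N(t)$. The three lemmas after that provide the bound.

\begin{lemma}\label{lem:criterion}
Let $r\ge1$, $r_K(L_0)\le r<\min_jk_j$ and $q>0$. Suppose that $1-\rho_0\le q$ and $qN(2r\sqrt q)\le1/2$. Then every minimizer $\bar L$ of \eqref{eq:noisy} satisfies $\|\bar L-L_0\|\le(2+10/\sqrt{rq})\,\epsilon$.
\end{lemma}
\begin{proof}
Note that $k\psi(\omega)^2=\sum_{i\notin\I}|\hat\kappa_i(\omega)|^2$. Let $\Lambda$ be the support of $\hat L_0$. By \eqref{eq:fourier}, $e_\omega\in\U$ for all $\omega\in\Lambda$.

Any $r+1$ vectors $e_\omega$ with distinct frequencies are linearly independent. Indeed, among $r+1$ distinct points $(e^{2\pi\ii\omega_j})_j\in\C^n$, a suitable product of $r$ affine functions vanishes at all but a prescribed one. The exponents of this polynomial lie in $\W$, because $k_j>r$. Hence $|\Lambda|\le r$.

Consider the seminorms
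\[
\|X\|_\psi=\Big(\sum_\omega\psi(\omega)^2|\hat X(\omega)|^2\Big)^{1/2},\qquad
\|X\|_\Lambda=\Big(\sum_{\omega\in\Lambda}|\hat X(\omega)|^2\Big)^{1/2}.
\]
Both are at most $\|X\|$. For $i\in\I$, the unit tensor $G_i=L_0\star\kappa_i/\sigma_i$ has Fourier support in $\Lambda$. With $H=\bar L-L_0$, convexity and \eqref{eq:fourier} give
\begin{align*}
0\ge f(\bar L)-f(L_0)&\ge\sum_{i\notin\I}\|H\star\kappa_i\|+\sum_{i\in\I}\langle G_i,H\star\kappa_i\rangle\\
&\ge\Big(\sum_{i\notin\I}\|H\star\kappa_i\|^2\Big)^{1/2}-\sum_{i\in\I}\|H\star\kappa_i\|_\Lambda
\ \ge\ \sqrt k\,\big(\|H\|_\psi-\sqrt r\,\|H\|_\Lambda\big).
\end{align*}
Write $H=Z+\Delta$ as before. It follows that
\begin{equation}\label{eq:cone}
\|\Delta\|_\psi-\sqrt r\,\|\Delta\|_\Lambda\le(1+\sqrt r)\|Z\|\le4\sqrt r\,\epsilon .
\end{equation}
Since $\Delta$ has at most $qm$ nonzero entries, $|\hat\Delta(\omega)|^2\le q\|\Delta\|^2$ for every $\omega$. Therefore $\|\Delta\|_\Lambda\le\sqrt{rq}\,\|\Delta\|$. For $t=2r\sqrt q$ we also obtain
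\[
\|\Delta\|_\psi^2\ge t^2\big(1-qN(t)\big)\|\Delta\|^2\ge2r^2q\|\Delta\|^2 .
\]
Now \eqref{eq:cone} gives $(\sqrt2-1)r\sqrt q\,\|\Delta\|\le4\sqrt r\,\epsilon$, and so $\|\Delta\|\le10\epsilon/\sqrt{rq}$.
\end{proof}

The Demailly--Koll\'ar theorem controls complex sublevel sets, whereas frequencies are real. For a single function, the comparison of real and complex singularity exponents is known from resolution of singularities~\cite{Saito}. We need a version that is uniform in the coefficients. Let $\mathbb{D}_R\subset\C^l$ be the closed polydisc of radius $R$ about the origin.

\begin{lemma}\label{lem:real}
Fix integers $l,D\ge1$ and $a\ge2$, and a number $B>0$. There are constants $R$ and $C$ with the following property. For every complex polynomial $F$ in $l$ variables, of degree at most $D$ and with coefficients bounded by $B$, and for every $0<\tau\le1$,
\[
\big(\vol_l\{x\in(-1,1)^l:|F(x)|<\tau\}\big)^2\le C\tau^{-2l/a}\,\vol_{2l}\{z\in\mathbb{D}_R:|F(z)|\le C\tau\}.
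\]
\end{lemma}
\begin{proof}
Let $X$ be the set on the left, and assume that its volume $v$ is positive. By the Yomdin--Gromov lemma and the area formula, some chart $\phi:(0,1)^l\to X$ has a point $y$ with $|\det\phi'(y)|\ge v/C$. Let $P$ be the Taylor polynomial of $\phi$ at $y$ of degree $a-1$. Its coefficients are bounded by $C$.

Put $\varrho=\tau^{1/a}/4$, and choose an axis-parallel cube in $(0,1)^l$ with side $\varrho$ and vertex $y$. On this cube $\|P-\phi\|\le C\tau$. Since $|F\circ\phi|<\tau$ and $F$ has bounded derivatives on bounded sets, $|F\circ P|\le C\tau$ there.

The polynomial $\zeta\mapsto F(P(y+\varrho\zeta))$ has degree at most $D(a-1)$, and all norms on the space of such polynomials are equivalent. Hence $|F\circ P|\le C\tau$ on the complex polydisc $Y=y+\mathbb{D}_\varrho$ as well. Also $P(Y)\subseteq\mathbb{D}_R$ for a constant $R$.

By Sard's and B\'ezout's theorems, almost every point of $\C^l$ has at most $(a-1)^l$ preimages under $P$. The area formula and the sub-mean-value inequality for $|\det P'|^2$ give
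\[
(a-1)^l\vol_{2l}P(Y)\ge\int_Y|\det P'|^2\ge(\pi\varrho^2)^l|\det\phi'(y)|^2\ge\tau^{2l/a}v^2/C .\qedhere
\]
\end{proof}

Let $\Pi_l$ be the space of complex polynomials in $l$ variables with degree at most $r$ in each variable. We give it the Euclidean norm of the coefficients. For a subspace $\N\subseteq\Pi_l$, put
\[
E(\N,t)=\{x\in[-1,1]^l:\ |p(x)|\le t\|p\|\ \text{ for all }p\in\N\}.
\]

\begin{lemma}\label{lem:volume}
Let $0<c<1/d(l,r)$. There is a constant $C=C(l,r,c)$ such that $\vol_lE(\N,t)\le Ct^c$ for all $t>0$ and all subspaces $\N\subseteq\Pi_l$ of codimension at most $r$.
\end{lemma}
\begin{proof}
Shrinking $\N$ enlarges $E(\N,t)$, so we may assume that the codimension equals $r$. The Grassmannian of such subspaces is compact. It therefore suffices to prove the bound for all $\N$ near a fixed $\N_0$, with a constant that may depend on $\N_0$. Put $d=d(l,r)$ and fix $c'$ with $c<c'<1/d$.

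\emph{Step 1: a polynomial with a balanced leading monomial.} Order the monomials lexicographically, with $x_1$ most significant. Let $S$ be the set of leading exponents of the nonzero elements of $\N_0$. Gaussian elimination shows that $S$ omits exactly $r$ points of $\{0,\dots,r\}^l$. By Definition~\ref{def:d}, $\min_{u\in S}\langle w,u\rangle\le d$ for every probability vector $w$.

By the minimax theorem, some convex combination of the points of $S$ has all coordinates at most $d$. Approximating its weights by rationals, we find integers $g_u\ge0$, with $g=\sum_{u\in S}g_u\ge1$, such that
\[
\beta=\sum_{u\in S}g_uu\qquad\text{satisfies}\qquad\max_j\beta_j<g/c' .
\]
For each $u\in S$, choose a unit vector $p_u\in\N_0$ with leading exponent $u$. Let $p_u^{\N}$ be its orthogonal projection onto $\N$, and put
\[
F_\N=\prod_{u\in S}(p_u^{\N})^{g_u}.
\]
These polynomials have bounded degree and coefficients, and they depend continuously on $\N$. Moreover, $|F_\N|\le t^g$ on $E(\N,t)$, and $F_{\N_0}$ has leading exponent $\beta$.

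\emph{Step 2: integrability.} We claim that $|F_{\N_0}|^{-2\sigma'}$ is locally integrable on $\C^l$ whenever $\sigma'>0$ and $\sigma'\max_j\beta_j<1$. For a monic polynomial $p$ of degree $\beta_1\ge1$ in one variable, factorization and H\"older's inequality give
\[
\int_{|z|\le R}|p(z)|^{-2\sigma'}\le\sup_{\zeta\in\C}\int_{|z|\le R}|z-\zeta|^{-2\sigma'\beta_1}<\infty .
\]
Thus integration in $z_1$ leaves at most $C|F_1(z_2,\dots,z_l)|^{-2\sigma'}$, where $F_1$ is the coefficient of $z_1^{\beta_1}$ in $F_{\N_0}$. This also holds trivially when $\beta_1=0$. The leading exponent of $F_1$ is $(\beta_2,\dots,\beta_l)$, so induction proves the claim.

\emph{Step 3: uniformity.} Put $\sigma=c'/g$, so that $\sigma\max_j\beta_j<1$. Choose an integer $a\ge2$ with $gl/a\le c'-c$, and take $R$ from Lemma~\ref{lem:real} for the family $F_\N$. By Step~2 and the Demailly--Koll\'ar theorem, $\int_{\mathbb{D}_R}|F_\N|^{-2\sigma}\le C$ for all $\N$ near $\N_0$. Markov's inequality then gives
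\[
\vol_{2l}\{z\in\mathbb{D}_R:|F_\N(z)|\le\tau\}\le C\tau^{2\sigma}\qquad(\tau>0).
\]
If $2t^g\le1$, Lemma~\ref{lem:real} with $\tau=2t^g$ yields $\vol_lE(\N,t)\le Ct^{g\sigma-gl/a}\le Ct^c$. For larger $t$ the bound is trivial.
\end{proof}

\begin{lemma}\label{lem:count}
Let $c_0=0$, and let $0<c_l<1/d(l,r)$ for $1\le l\le n$. Suppose that $r<k_j\le m_j$ for all $j$ and that $\dim\U\le r$. Then, for $0<t\le t_0:=\frac12(2/\pi)^n$,
\[
N(t)\le C\sum_{J\subseteq[n]}\nu_J\,t^{c_{|J|}},
\]
where $C$ depends only on $n$, $r$ and $c_1,\dots,c_n$.
\end{lemma}
\begin{proof}
We use the elementary bound
\begin{equation}\label{eq:dirichlet}
\Big|\frac1h\sum_{b=0}^{h-1}e^{2\pi\ii yb}\Big|\ge\frac2\pi\qquad\text{for }|y|\le\frac1{2h}.
\end{equation}

\emph{Step 1: only boundedly many cells matter.} The vectors $e_\xi$ with $\xi=(b_1/k_1,\dots,b_n/k_n)$, $b\in\W$, form an orthonormal basis of $\C^\W$. The cells $\{\omega:|\omega_j-\xi_j|\le1/(2k_j)\text{ for all }j\}$ cover the frequency torus. Let $P_\U$ be the orthogonal projection onto $\U$. If the cell of $\xi$ contains some $\omega$ with $\psi(\omega)\le t$, then \eqref{eq:dirichlet} gives
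\[
2t_0\le|\langle e_\omega,e_\xi\rangle|\le\|P_\U e_\xi\|+t .
\]
Since $\sum_\xi\|P_\U e_\xi\|^2\le r$, there are at most $r/t_0^2$ such cells. It remains to count within one of them.

\emph{Step 2: reduction to polynomials.} Put $h_j=\lfloor k_j/(r+1)\rfloor\ge k_j/(2r+2)$ and $h=\prod_jh_j$. For $u\in\{0,\dots,r\}^n$, let $\chi_u(b)=h^{-1/2}e^{2\pi\ii\,\xi\cdot b}$ on the block $\{b:u_jh_j\le b_j<(u_j+1)h_j\text{ for all }j\}$, and let $\chi_u=0$ elsewhere. These vectors are orthonormal. For $\omega$ in the cell,
\[
\langle e_\omega,\chi_u\rangle=\langle e_\omega,\chi_0\rangle\,z^u,\qquad z_j=e^{2\pi\ii h_j(\omega_j-\xi_j)} .
\]
By \eqref{eq:dirichlet}, $|\langle e_\omega,\chi_0\rangle|\ge(2/\pi)^n\sqrt{h/k}\ge1/C$.

The polynomials $p(z)=\sum_up_uz^u$ for which $\sum_u\overline{p_u}\,\chi_u\perp\U$ form a subspace of $\Pi_n$ of codimension at most $r$. Pairing this vector with $e_\omega$ shows that each of them satisfies $|p(z)|\le C\psi(\omega)\|p\|$.

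Now put $x_j=\tan(\pi h_j(\omega_j-\xi_j))$. Then $x_j\in[-1,1]$, because $h_j/(2k_j)\le1/4$, and $z_j=(1+\ii x_j)/(1-\ii x_j)$. The map $p\mapsto p(z)\prod_j(1-\ii x_j)^r$ is a linear automorphism of $\Pi_n$ that depends only on $n$ and $r$. We thus obtain a subspace $\N\subseteq\Pi_n$ of codimension at most $r$ such that
\[
\psi(\omega)\le t\quad\Longrightarrow\quad x\in E:=E(\N,Ct).
\]
The grid frequencies in the cell map injectively into a product $X_1\times\cdots\times X_n$. Distinct points of $X_j$ are at least $\pi h_j/m_j\ge1/((r+1)\nu_j)$ apart.

\emph{Step 3: from volumes to counts.} We follow Davenport's argument~\cite{Davenport}. The set $E$ is the part of the cube where $\sum_i|p_i(x)|^2\le C^2t^2$, for an orthonormal basis $(p_i)$ of $\N$. So it is semialgebraic, with complexity bounded in terms of $n$ and $r$. By the Tarski--Seidenberg theorem, the same holds for all its coordinate projections $\pi_JE$. Each of these sets therefore meets every axis-parallel line in at most $C$ intervals or points.

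A nonempty section of this kind in direction $j$, of total length $\lambda$, contains at most $(r+1)\nu_j\lambda+C$ points of $X_j$. Apply this bound for $j=1,\dots,n$ in turn, using Fubini's theorem. At each stage, the sum over $X_j$ is bounded by two terms. In one it becomes $(r+1)\nu_j$ times an integral over $x_j$. In the other the coordinate $x_j$ is projected away. This gives
\[
|E\cap(X_1\times\cdots\times X_n)|\le C\Big(1+\sum_{J\ne\emptyset}\nu_J\vol_{|J|}(\pi_JE)\Big).
\]
Let $\N_J$ consist of the elements of $\N$ that involve only the variables indexed by $J$. It has codimension at most $r$ in $\Pi_{|J|}$, and $\pi_JE\subseteq E(\N_J,Ct)$. Lemma~\ref{lem:volume} completes the proof.
\end{proof}

We can now prove Theorem~\ref{thm:main}. Since $\big(1+\frac1{2d(l,r)}\big)\eta(l,r)=1$, we can choose $0<c_l<1/d(l,r)$ such that
\[
(1+c_l/2)\,\eta(l,r)\,(1+\delta)\ge1\qquad(1\le l\le n).
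\]
Let $\gamma\le1$ satisfy $2r\sqrt\gamma\le t_0$, and let $q=\gamma\Phi_r^{1+\delta}\le\gamma$. For every nonempty $J$ we have $q\le\gamma\,\nu_J^{-\eta(|J|,r)(1+\delta)}$. Lemma~\ref{lem:count} gives
\[
qN(2r\sqrt q)\le C\sum_{J\subseteq[n]}\nu_J\,q^{1+c_{|J|}/2}\le2^nC\gamma .
\]
This is at most $1/2$ once $\gamma$ is small enough in terms of $n$, $r$ and $\delta$. Lemma~\ref{lem:criterion} gives the error bound, and the case $\epsilon=0$ gives exact recovery.\hfill$\blacksquare$

\subsection{Proof to Theorem~\ref{thm:converse}}
The target will be constant, and the filters will be polynomials. We show that subtracting a smooth bump from the target lowers the objective.

Let $J$ attain the minimum that defines $\Phi_r$, and put $d=d(|J|,r)$. Take $w=(w_j)_{j\in J}$ and $T$ from Lemma~\ref{lem:w}. We regard $T$ as a subset of $\W$, with zero coordinates outside $J$. The constants $C$ below depend only on $n$ and $r$.

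\emph{Step 1: the filters and the target.} Apply the Gram--Schmidt process to $1,b,\dots,b^{k_j-1}$ on $\{0,\dots,k_j-1\}$, and call the result $\ell^j_0,\dots,\ell^j_{k_j-1}$. The products $\ell_u=\bigotimes_j\ell^j_{u_j}$, $u\in\W$, form an orthonormal basis, and $\ell_0\equiv k^{-1/2}$.

Choose $T'$ with $T\subseteq T'\subseteq\W$ and $|T'|=r$. Let $\kappa_1,\dots,\kappa_r$ be an orthonormal basis of $\operatorname{span}\{\ell_u:u\in T'\}$, rotated so that $\langle\kappa_i,\ell_0\rangle=r^{-1/2}$ for each $i$. The remaining filters are the $\ell_u$ with $u\notin T'$. Let $L_0\equiv1$. Then $L_0\star\kappa_i\equiv\sqrt{k/r}$ for $i\le r$, and all other responses vanish. So $r_K(L_0)=r$.

\emph{Step 2: the size of the hole.} Let $A\ge1$, to be chosen below, and put $q=A\Phi_r$. If $q\ge1$, the choice $\Omega=\emptyset$ proves the theorem, so assume $q<1$. The continuous function
\[
\lambda\mapsto\prod_{j\in J}\min\{1,\lambda^{w_j}/\nu_j\}
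\]
equals $1/\nu_J\le q$ at $\lambda=1$, and it equals $1$ for large $\lambda$. Fix $\lambda\ge1$ at which it equals $q$. Then $\lambda\ge q\nu_J=A\nu_J^{1/(2d+1)}$, and hence
\begin{equation}\label{eq:lambda}
\lambda^{-d}\le\nu_J^{-d/(2d+1)}=\sqrt{q/A}.
\end{equation}
Call a mode $j$ \emph{short} if $j\in J$ and $\lambda^{w_j}<\nu_j$. Put $V_j=\lambda^{w_j}$ for short modes and $V_j=\nu_j$ for the others. Then $V=\prod_jV_j=qm/k$.

\emph{Step 3: the bump.} Fix a smooth function $\varphi\ge0$ with compact support in $(0,1)$ and $\varphi\ge1$ on $[1/4,3/4]$. For a short mode, let $\Delta_j$ be the smooth $m_j$-periodic function that equals $\varphi(x/(V_jk_j))$ on $[0,m_j]$. For the other modes, let $\Delta_j\equiv1$. Restrict these functions to the integers and put $\Delta=\bigotimes_j\Delta_j$. Since $V_jk_j\ge2$,
\begin{equation}\label{eq:mass}
|\operatorname{supp}\Delta|\le kV=qm,\qquad\sum_x\Delta(x)\ge4^{-n}kV .
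\end{equation}
Let $\Omega$ be the complement of $\operatorname{supp}\Delta$. Then $\rho_0\ge1-A\Phi_r$.

Consider a short mode $j$. For every $x$, the $p$th derivative of $y\mapsto\Delta_j(x-k_jy)$ is bounded by $CV_j^{-p}$ for $p\le r+1$. On $[0,1]$, this function is therefore within
\[
C(1+a)^{-2}V_j^{-\min\{a,r\}}
\]
of a polynomial of degree less than $a$, which is the zero polynomial when $a=0$. For $a\le r+1$ this follows from Taylor's theorem. For $a>r+1$ it follows from Jackson's theorem~\cite{Cheney}, which bounds the error by $Ca^{-(r+1)}$ times the supremum of the $(r+1)$th derivative.

The filter $\ell^j_a$ annihilates these polynomials and has $\ell_1$ norm at most $\sqrt{k_j}$. Moreover, $\Delta_j\star\ell_a^j$ has at most $2V_jk_j$ nonzero entries. Hence
\[
\|\Delta_j\star\ell^j_a\|\le Ck_j\sqrt{V_j}\,(1+a)^{-2}V_j^{-\min\{a,r\}} .
\]
For a mode that is not short, this norm equals $k_j\sqrt{V_j}$ if $a=0$, and it is zero otherwise.

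We have $\|\Delta\star\ell_u\|=\prod_j\|\Delta_j\star\ell^j_{u_j}\|$, which vanishes unless $u$ is supported on short modes. If such a $u$ lies outside $T$, then $\sum_{j\in J}w_j\min\{u_j,r\}\ge d$. Indeed, either this sum equals $\langle w,u\rangle$, or it contains a term $rw_j\ge d$. Summing over $u$, we obtain
\begin{equation}\label{eq:tail}
\sum_{u\notin T'}\|\Delta\star\ell_u\|\le Ck\sqrt V\lambda^{-d}\sum_{u\in\mathbb{N}^n}\prod_j(1+u_j)^{-2}\le Ck\sqrt V\lambda^{-d}.
\end{equation}

\emph{Step 4: descent.} The tensors $L_0-t\Delta$ are feasible. Each active response of $L_0$ is a positive constant, and the entries of $\Delta\star\kappa_i$ sum to $\sqrt{k/r}\sum_x\Delta(x)$ for $i\le r$. By \eqref{eq:lambda}--\eqref{eq:tail},
\[
\frac{\mathrm{d}}{\mathrm{d}t}f(L_0-t\Delta)\Big|_{t=0^+}
=-\sqrt{\frac{rk}{m}}\sum_x\Delta(x)+\sum_{u\notin T'}\|\Delta\star\ell_u\|
\le k\sqrt{Vq}\,\big(-4^{-n}+CA^{-1/2}\big).
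\]
This is negative for a large enough $A=A(n,r)$. So $L_0$ is not a minimizer.\hfill$\blacksquare$

\section{Examples}
We now evaluate the threshold for signals, images and videos.

\subsection{Equal Ratios}
Let $w$ attain $d=d(l,r)$. For the weight vector $(w,d)/(1+d)\in\R^{l+1}$, at most $r$ lattice points have value below $d/(1+d)$. Hence $1/d(l+1,r)\le1/d(l,r)+1$. This gives $1/\eta(l+1,r)\le1/\eta(l,r)+1/2$, and so $\eta(l+1,r)\ge\frac23\eta(l,r)$.

Consequently, if $n\le3$ and $\nu_1=\cdots=\nu_n$, the minimum that defines $\Phi_r$ is attained at $J=[n]$. By Theorems~\ref{thm:main} and~\ref{thm:converse}, the largest number of missing entries that ICNNM always tolerates is then
\begin{equation}\label{eq:count}
k\,(m/k)^{\frac1{2d(n,r)+1}+o(1)}\qquad(m/k\to\infty).
\end{equation}

\subsection{Values of the Critical Degree}
The definition gives $d(1,r)=r$ and $d(l,1)=1/l$. In general,
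\[
\frac{(l!\,r)^{1/l}}{l}-1\le d(l,r)\le\frac{(l!\,r)^{1/l}}{l}.
\]
For the upper bound, take $w$ and $T$ from Lemma~\ref{lem:w}. The cubes $u+[0,1)^l$, $u\in T$, cover the simplex $\{y\ge0:\langle w,y\rangle<d\}$. Its volume is $d^l/(l!\prod_jw_j)\ge(ld)^l/l!$, and $|T|\le r$. For the lower bound, uniform weights give $r+1\le\binom{\lfloor ld\rfloor+l}{l}\le(ld+l)^l/l!$.

For large $r$, the exponent in \eqref{eq:count} is therefore asymptotic to $1/(2r)$ for signals, to $1/\sqrt{2r}$ for images, and to $\frac32(6r)^{-1/3}$ for videos. Table~\ref{tab:d} lists the first values for images. The exponent that corresponds to \eqref{eq:old} is $0$ for every $r$.

\begin{table}[h]
\centering
\caption{Critical degree and growth exponent for images.}\label{tab:d}
\begin{tabular}{lcccccc}
\toprule
$r$ & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
$d(2,r)$ & $1/2$ & $2/3$ & $1$ & $1$ & $6/5$ & $3/2$\\
Exponent in \eqref{eq:count} & $1/2$ & $3/7$ & $1/3$ & $1/3$ & $5/17$ & $1/4$\\
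\bottomrule
\end{tabular}
\end{table}

To check the table, write $w=(a,b)$ with $a\le b$. For $r=2,\dots,6$, listing $r+1$ small lattice points bounds $d_w$ by $\min\{b,2a\}$, $1$, $1$, $\min\{2b,\max\{3a,1\}\}$ and $1+a$, respectively. The tabulated values are attained at $a=1/3$, $1/2$, $1/2$, $2/5$ and $1/2$.

\section{Conclusion and Future Work}
Exact recovery by ICNNM requires no assumption on coherence or spectral correlation. For every kernel size, fewer than $k/(2r)$ missing entries per window suffice. When the kernel sides exceed $r$, the worst-case tolerable missing rate is $\Phi_r^{1+o(1)}$.

Three questions remain open. First, we have determined the exponents of the threshold but not its exact order, since Theorem~\ref{thm:main} loses a factor $\Phi_r^\delta$. Lemma~\ref{lem:volume} cannot remove this loss, because it fails at $c=1/d$. For $l=2$ and $r=4$, let $\N$ be spanned by the monomials other than $1,x_1,x_2,x_1^2$. Then $\vol_2E(\N,t)$ has order $t\log(1/t)$, while $d(2,4)=1$. Second, the constant $\gamma$ comes from a compactness argument and is not explicit, although the condition of Lemma~\ref{lem:criterion} can be checked directly for given active filters. Third, when some kernel side is at most $r$, Theorems~\ref{thm:noiseless} and~\ref{thm:noisy} still apply, but we have not determined how the threshold grows with $m/k$.

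\end{document}
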